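# The ε-Stabilizer Determines the Sample Complexity of Approximately Equivariant Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximately equivariant agents are built on two expectations: imperfect symmetry still saves data, and the agent can find out how much symmetry is present. We prove both for discounted MDPs with a simulator. Let a finite group act on the state-action pairs with $D$ orbits, let $H$ be the effective horizon, and let $1/\kappa(\varepsilon)$ be the fraction of group elements with equivariance error at most $\varepsilon$. These elements, the $\varepsilon$-stabilizer, need not form a subgroup. One algorithm, told nothing about them, finds an $\varepsilon$-optimal policy from $\tilde O(D\kappa(c\varepsilon)H^3/\varepsilon^2)$ samples for $\varepsilon\le1$. For every group and every profile of equivariance errors, $\Omega(D\kappa(C\varepsilon)H^3/\varepsilon^2)$ samples are necessary even if the profile is known. Here $c$ and $C$ are absolute constants. A polynomial-time variant loses only a polylogarithmic factor in $c$. Adaptive sampling is essential. If the queries are fixed in advance, the worst-case cost of exploiting the $(\varepsilon/t)$-stabilizer grows as $\kappa^{1+\Theta(1/t)}$, a penalty that does not occur for exact symmetry.

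## 1 INTRODUCTION

Exact symmetry lets a reinforcement learning (RL) agent solve a smaller quotient problem. In practice, symmetry is broken by effects such as wear or an external force. Park et al. (2025) formalized approximately invariant MDPs and proved that their optimal $Q$ functions are approximately invariant. In their experiments, agents with relaxed equivariance kept much of the benefit of symmetry while adjusting to its violations. They left open which kinds of symmetry breaking permit such gains, and suggested that equivariance error might give the answer. They also listed advance knowledge of the symmetry as a limitation.

A single worst-case error over the group cannot give the answer. Typically some transformations are badly broken while others are nearly intact, and the set of usable transformations shrinks as the target accuracy becomes finer. This set, the $\varepsilon$-stabilizer, can be any inverse-closed subset containing the identity. There is then no quotient MDP. There are also $2^{\Omega(|G|)}$ candidate sets in a group $G$, so paying the logarithm of the number of candidates is as costly as ignoring symmetry.

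We show that the size of the $\varepsilon$-stabilizer nevertheless determines the sample complexity. The learner needs only an ambient group of candidate transformations, whose order enters logarithmically. Our contributions are:

- an algorithm that attains the rate given by the $\varepsilon$-stabilizer without knowing the set, its size, or the level of symmetry breaking, together with a polynomial-time variant (Theorem 1);
- a corresponding lower bound for every finite group and every error profile, valid for learners that know the profile (Theorem 2);
- a trade-off for non-adaptive data between tolerated symmetry breaking and sample size, tight up to a constant in the excess exponent (Theorem 4);
- a superpolynomial lower bound when the simulator is replaced by trajectories from a fixed start (Theorem 5).

## 2 RELATED WORK

**Equivariant Reinforcement Learning.** Known exact symmetries are exploited through MDP homomorphisms and equivariant networks (van der Pol et al., 2020). Mazouz et al. (2026) give upper and lower sample bounds for this case by passing to the quotient MDP. For broken symmetry, Park et al. (2025) bound the deviation of value functions, and Chang et al. (2025) switch between equivariant and unconstrained models. We are not aware of an earlier characterization of the sample complexity under approximate symmetry.

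**Approximate and Unknown Symmetry.** The $\varepsilon$-stabilizer comes from Petrache and Trivedi (2023), who study approximation and generalization in supervised learning. The closest result on adaptation is by Soleymani et al. (2026). They match the known-symmetry rate in finite-dimensional regression when the target is exactly invariant under an unknown bounded-index subgroup of a known finite group. Tahmasebi and Weber (2026) adapt to unknown finite groups in system identification, and Tran et al. (2024) study linear bandits with a hidden permutation group. These results assume exact invariance under a group. We assume neither exactness nor closure under products, and we control the error at every state.

**Misspecification.** With known linear features, sample size trades off against amplification of the approximation error, even for adaptive learners (Du et al., 2020; Lattimore et al., 2020). Our trade-off comes from not knowing the structure, and adaptive queries remove it.

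**Techniques.** Proposition 3 is a covering lemma of the kind introduced by Alon and Pham (2025) and extended to more summands by Chae and Lee (2026). Those lemmas concern abelian groups, and in our regime their description lengths are quadratic in the gain in density. We need a linear bound in arbitrary groups, which we obtain for four-fold products by sampling generators as in Alon and Roichman (1994).

We also use cube doubling (Babai and Szemerédi, 1984), the girth argument for spanners (Althöfer et al., 1993), halving (Littlestone, 1988), and the selection rule of Lepski (1991). The planning step adapts the variance-reduced monotone value iteration of Sidford et al. (2018). The total variance bound and the basic hard MDP follow Azar et al. (2013). Obtaining large girth from a pair of unipotent matrices goes back to Margulis (1982).

## 3 BACKGROUND

### 3.1 Groups and Length Functions

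Let $G$ be a finite group with identity $1$. The density of $B\subseteq G$ is $\mu(B)=|B|/|G|$. A *length function* is a map $\ell:G\to[0,\infty)$ with $\ell(1)=0$, $\ell(g^{-1})=\ell(g)$ and $\ell(gh)\le\ell(g)+\ell(h)$. We write
$$\kappa_\ell(\alpha)=1/\mu\{g:\ell(g)\le\alpha\}.$$

### 3.2 MDPs with a Simulator

Let $M=(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite MDP with $R\in[0,1]$ and $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ is *$\varepsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\varepsilon$.

Both $R$ and $P$ are unknown. A *query* at $x=(s,a)$ returns $R(x)$ and an independent sample from $P(\cdot\mid x)$. An algorithm is *non-adaptive* if it chooses all its queries, possibly at random, before seeing any answer.

The group $G$ acts on $\mathcal S$ and $\mathcal A$ in a known way, with $D$ orbits on $\mathcal S\times\mathcal A$. We do not assume that $M$ respects this action.

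Throughout, $p\le1/2$ is a failure probability and $c,C$ are positive absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $D,|G|,H,1/\varepsilon$ and $1/p$.

### 3.3 Approximate Equivariance

We record the reward and transition mismatches of Park et al. (2025) separately for each group element.

**Definition 1 (Equivariance Error).** Let
$$\epsilon_R(g)=\max_x|R(gx)-R(x)|,\qquad \epsilon_P(g)=\max_x\tfrac12\sum_{s'}|P(gs'\mid gx)-P(s'\mid x)|.$$
The equivariance error of $g$ is $ee_M(g)=H\epsilon_R(g)+H^2\epsilon_P(g)$.

This is a length function. Its scale is that of Theorem 1 of Park et al., whose argument gives $|Q^*(gx)-Q^*(x)|\le ee_M(g)$.

**Definition 2 (Stabilizer and Index).** For $\alpha\ge0$, let
$$\mathrm{Stab}_\alpha(M)=\{g:ee_M(g)\le\alpha\},\qquad \kappa_M(\alpha)=|G|/|\mathrm{Stab}_\alpha(M)|.$$

If the stabilizer is a subgroup and $G$ acts freely, then $D\kappa_M(\alpha)$ is the number of orbits of that subgroup.

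## 4 METHOD: LEARNING AT THE RATE OF THE STABILIZER

### 4.1 Sample Complexity

**Theorem 1.** There is an algorithm whose only inputs are the group action, $\gamma$, $p$ and a budget $n$, and which makes at most $n$ queries, with the following guarantee. Put $\Lambda=\log(nD|G|H/p)$. For every $M$, with probability at least $1-p$, its output is $\varepsilon$-optimal for every $\varepsilon\in(0,H]$ satisfying
$$n\ \ge\ C\Lambda^C\,D\,\kappa_M(c\varepsilon)\,H^3(1+\varepsilon^{-2}).\tag{1}$$
With $\kappa_M(c\varepsilon/\Lambda^3)$ in place of $\kappa_M(c\varepsilon)$, the same holds for an algorithm using $\mathrm{poly}(|\mathcal S|,|\mathcal A|,|G|,n,\log(1/p))$ arithmetic operations.

**Theorem 2.** Let $G$ be any finite group, $\ell$ any length function on $G$, $m\ge1$ an integer, and $0<\varepsilon\le H/120$. There are state and action spaces with a $G$-action and $D=4m+4$ for which the following holds. An algorithm that returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every $M$ with $ee_M\le\ell$ needs a budget
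$$n\ \ge\ c\,D\,\kappa_\ell(240\varepsilon)\,H^3/\varepsilon^2.$$

The proofs are in Appendices B and C. Since $ee_M\le\ell$ implies $\kappa_M\le\kappa_\ell$, the bounds match for $\varepsilon\le\min(1,H/120)$, up to logarithms and a constant in the argument of $\kappa$.

In this minimax sense, symmetry breaking matters only through the distribution of the equivariance error over the group. Neither the algebraic structure of the surviving transformations nor prior knowledge of them changes the rate. For an exactly invariant MDP we have $\kappa_M\equiv1$, so allowing for symmetry breaking costs only logarithms.

**Illustrative Example.** Let $G=\mathbb Z_N$ rotate a joint through $N$ positions, with $N$ prime. Suppose that a periodic defect gives $ee_M(g)\le w\|jg/N\|$, where $\|\cdot\|$ is the distance to the nearest integer. The amplitude $w>0$ and the frequency $j$ are unknown.

The only subgroups are $G$, whose error can be about $w/2$, and the trivial group, which saves nothing. However, dividing the circle into $\lceil w/\alpha\rceil$ equal arcs and applying the pigeonhole principle gives $\kappa_M(\alpha)\le\lceil w/\alpha\rceil$. For $\varepsilon\le1$, Theorem 1 therefore needs $\tilde O(D(1+w/\varepsilon)H^3/\varepsilon^2)$ queries, with $N$ appearing only in logarithms.

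### 4.2 From Reconstruction to Control

The algorithm rests on a noiseless problem. For a map $F$ from $G$ to a metric space $(Z,d)$, define the length function
$$\mathrm{def}_F(g)=\max_{y\in G}d(F(gy),F(y)).$$
For $1\le k\le|G|$, call $F$ *$k$-regular* if $\mu\{g:\mathrm{def}_F(g)\le1\}\ge1/k$.

**Definition 3 (Reconstructor).** A $(q,\Gamma)$-reconstructor is a randomized procedure that is given $k$ and $p$, evaluates $F$ at no more than $q$ points, and returns $\hat F:G\to Z$. For every $k$-regular $F$, it must satisfy $\max_y d(\hat F(y),F(y))\le\Gamma$ with probability at least $1-p$.

**Theorem 3.** For every finite group and metric space, there are:

- **(a)** an $(\tilde O(k),132)$-reconstructor;
- **(b)** an $(\tilde O(k),O(\log^3(2|G|/p)))$-reconstructor that runs in time $\mathrm{poly}(|G|,\log(1/p))$, given access to $d$;
- **(c)** for each integer $t\ge1$, a non-adaptive $(\tilde O(k^{1+1/t}),128t)$-reconstructor.

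Part (a) first replaces the unknown stabilizer by a member of a small family of sets. It then finds broken transformations that are shared by many members, and discards those members together. Parts (b) and (c) use a rigidity property: an approximate symmetry that holds outside a small enough set holds everywhere, with a larger error.

Applying a reconstructor directly to the iterates of value iteration could multiply their equivariance error by $\Gamma$ at each step. We apply it to the transition law instead. A sample drawn at $gx$ is mapped back by $g^{-1}$. As a function of $g$, the law of the result is nearly invariant under the stabilizer. This gives accurate Bellman backups for every value function, whether symmetric or not.

## 5 WEAKER ACCESS TO THE ENVIRONMENT

### 5.1 Non-Adaptive Queries

Without symmetry, sampling every state-action pair equally often is minimax optimal up to logarithms. Under unknown approximate symmetry, every non-adaptive design can be polynomially suboptimal.

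**Theorem 4.** Let $t\ge1$ be an integer.

- **(a)** Given $k$ and $\varepsilon\in(0,H]$, there is a non-adaptive algorithm with $\tilde O(t^3Dk^{1+1/t}H^3(1+\varepsilon^{-2}))$ queries whose output is $\varepsilon$-optimal with probability at least $1-p$ whenever $\kappa_M(c\varepsilon/t)\le k$.
- **(b)** There are arbitrarily large groups $G$ with two subgroups $K_+,K_-$ of index $k$, where $k^{1+1/(6t)}\le|G|\le k^2$, for which the following holds. Take $\varepsilon$ and the spaces as in Theorem 2. Suppose a non-adaptive algorithm returns an $\varepsilon$-optimal policy with probability at least $3/4$ whenever $\mathrm{Stab}_{60\varepsilon/t}(M)$ contains $K_+$ or $K_-$. Then it needs at least $cD|G|H^3/\varepsilon^2$ queries.

Fix a large constant $t$ and take $\varepsilon\le1$. Theorem 1 solves the instances in (b) with $\tilde O(DkH^3/\varepsilon^2)$ queries. A non-adaptive learner gains nothing from their symmetry, although it has only two candidates to choose between.

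Exact symmetry has no such gap. If $\kappa_M(0)\le k$, part (a) applies with $t=\lceil\log_2 2k\rceil$ and gives a bound nearly linear in $k$.

### 5.2 Trajectories

**Theorem 5.** For every $r\ge2$ and $k=2^r$, there is a family of deterministic MDPs with $\log_2|G|=\kappa_M(0)=k$, $D=k(r+2)$ and $H=2r$ with the following property. A learner that only observes trajectories from a fixed state needs $\frac34\binom kr-1=k^{\Omega(\log k)}$ trajectories to find, with probability $3/4$, a policy that is $1/8$-optimal at that state.

Theorem 1 solves the same instances with $\mathrm{poly}(k)$ queries, so its simulator assumption cannot simply be dropped.

## 6 DISCUSSION

At accuracy $\varepsilon$, the statistical value of an imperfect symmetry is given by the fraction of transformations whose equivariance error is of order $\varepsilon$. A learner can obtain this value without knowing which transformations they are. To do so with only a constant loss in tolerance, it must in general use its data to choose further queries.

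**Limitations and Future Work.** The results concern finite MDPs and finite groups, with transition error measured in total variation. The ambient action must be known. For actions far from free, $D\kappa$ can greatly exceed the number of orbits of a hidden subgroup, and Theorem 2 gives tightness in the worst case over actions only. Constants and logarithms are not optimized, and our algorithms are not the neural architectures used in practice. The procedures in Theorem 3(a) and (c) enumerate $\exp(\tilde O(k))$ sets. Whether constant amplification with $\tilde O(k)$ evaluations is possible in polynomial time remains open.

# Supplementary Materials

## A PROOF OF THEOREM 3

We prove four propositions and then combine them. Put $\lambda=\log(2|G|)$. The function $F$ is $k$-regular and $A=\{g:\mathrm{def}_F(g)\le1\}$, so $A=A^{-1}$ and $\mu(A)\ge1/k$. If a step of a procedure cannot be carried out, the procedure stops with an arbitrary output. The bounds on the number of evaluations therefore hold for every input.

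**Proposition 1 (Rigidity).** Let $\Phi:G\to Z$ satisfy $\mathrm{def}_\Phi\le\rho$ on a set $B$ with $\mu(B)\ge\beta$. Let $g\in G$, let $t\ge1$ be an integer, and let $E=\{y:d(\Phi(gy),\Phi(y))>\rho'\}$. If $\mu(E)<\beta^{1+1/t}/6$, then
$$\mathrm{def}_\Phi(g)\le2t(4\rho+\rho').$$

*Proof.* We may assume $E\neq\emptyset$. Choose a maximal set of centers $o$ whose translates $Bo$ are pairwise disjoint. There are $v\le1/\beta$ centers. Each $y$ has a center $o(y)$ with $By\cap Bo(y)\ne\emptyset$. Hence
$$d(\Phi(yw),\Phi(o(y)w))\le2\rho\qquad\text{for all }y,w\in G.\tag{2}$$

Fix $z\in G$. Choose a maximal set $\Omega\subseteq G$ such that $yy'^{-1}z\notin E$ for all distinct $y,y'\in\Omega$. Each chosen point excludes at most $2|E|$ others, so
$$|\Omega|\ge|G|/(3|E|)>2v^{1+1/t}.$$

Form a multigraph on the centers, with an edge $\{o(y),o(gy)\}$ for each $y\in\Omega$. It has a cycle of length at most $2t$, where loops and parallel pairs count as cycles. Otherwise it would be simple, and deleting low-degree vertices would leave a nonempty subgraph of minimum degree greater than $v^{1/t}+1$. A ball of radius $t$ in that subgraph would have more than $v$ vertices.

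Let $y_0$ label an edge of the cycle and put $w=y_0^{-1}z$. Every other edge $y$ has $yw\notin E$, so (2) gives
$$d(\Phi(o(y)w),\Phi(o(gy)w))\le4\rho+\rho'.$$
Sum along the rest of the cycle, and apply (2) to $y_0$ and $gy_0$. This gives $d(\Phi(z),\Phi(gz))\le4\rho+(2t-1)(4\rho+\rho')$. ∎

**Proposition 2 (Finding a New Symmetry).** Let $B\subseteq G$ be known, with $\mu(B)\le1/(2k)$. With $\tilde O(k)$ evaluations and in polynomial time, one can find, with probability at least $1-p$, an element $g\notin B$ with $\mathrm{def}_F(g)=O(\log^2(2|G|/p))$.

*Proof.* Let $Y$ consist of $m=\lceil2k\log(2|G|/p)\rceil$ independent uniform points. Since $\mu(A\setminus B)\ge1/(2k)$, with probability at least $1-p/2$ the set $Y$ meets $(A\setminus B)z$ for every $z$. Assume that it does.

Put $r=\lfloor\log_2m\rfloor+1$ and $Y_0=Y$, and pick $z_0\in Y$. In round $j=1,\dots,r$, do the following.

1. Choose $y\in Y\setminus Bz_{j-1}$ with $d(F(yw_i),F(z_{j-1}w_i))\le1$ for all $i<j$. These values are known from earlier rounds. Any point of $Y\cap(A\setminus B)z_{j-1}$ qualifies, so such a $y$ exists.
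2. Draw $\lceil12k\log(2r/p)\rceil$ fresh uniform points $w$. If $d(F(yw),F(z_{j-1}w))\le2r$ for all of them, return $g=yz_{j-1}^{-1}$.
3. Otherwise let $w_j$ be a point that fails this test, and evaluate $F$ on $Yw_j$. The two sets
$$\{y'\in Y_{j-1}:d(F(y'w_j),F(zw_j))\le r\},\qquad z\in\{z_{j-1},y\},$$
are disjoint. Let $Y_j$ be the smaller one, and let $z_j$ be the corresponding $z$.

By step 1, $d(F(z_jw_i),F(z_iw_i))\le j-i\le r$ for all $i\le j$. Hence $z_j\in Y_j$. Completing all $r$ rounds would give $1\le|Y_r|\le m2^{-r}<1$. So some round returns an element $g$, and $g\notin B$ by step 1.

Except with probability $p/2$, no element that passes step 2 has $\mu\{y':d(F(gy'),F(y'))>2r\}\ge1/(12k)$. Apply Proposition 1 to $F$ and the set $A$, with $\beta=1/k$ and $t=\lceil\log_22k\rceil$. Since $k^{1/t}\le2$, it gives $\mathrm{def}_F(g)\le2t(4+2r)$. ∎

Call $h\in\{\frac12,1,2,4,\dots\}$ a *level* if $h\le k$. There are at most $3\lambda$ levels. Put $\beta_h=1/(12\lambda h)$.

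**Proposition 3 (Covering).** There are families $\mathcal B_h$ of subsets of $G$, depending only on $G$ and $k$, such that:

1. every $B\in\mathcal B_h$ has $\mu(B)\ge\beta_h$;
2. $|\mathcal B_h|\le\exp(C\lambda^2k/h)$;
3. for every $A=A^{-1}$ with $\mu(A)\ge1/k$, the product set $A^4$ contains a member of some $\mathcal B_h$.

*Proof.* Let $L_g$ be the permutation matrix of left multiplication by $g$. Put $\varphi_g(X)=\mathrm{tr}(L_g^{-1}X)$, so that $\varphi_g(L_{g'})=|G|\mathbf 1\{g=g'\}$.

The matrix $T=|A|^{-1}\sum_{a\in A}L_a$ is symmetric, and $\|T\|_{\mathrm F}^2=|G|/|A|\le k$. The function $u(g)=\varphi_g(T^4)$ is the density, with respect to $\mu$, of a product of four independent uniform elements of $A$. It has mean $1$, takes values in $[0,k]$, and vanishes outside $A^4$.

Values below $1/2$ contribute at most $1/2$ to the mean. So the values in some interval $[h,2h)$ contribute at least $1/(6\lambda)$, and $\mu\{u\ge h\}\ge\beta_h$. Fix this level $h$.

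*Sampling.* Put $\eta^2=h/(8000k)$ and $m=\lceil C_0\lambda k/h\rceil$, where $C_0$ is a large constant. Draw $a_1,\dots,a_m$ independently and uniformly from $A$. Define
$$\hat T=\frac1{2m}\sum_i(L_{a_i}+L_{a_i}^{-1}),\qquad E=\hat T-T,\qquad \mathcal L(X)=\sum_{i=0}^3T^iXT^{3-i}.$$

The matrix $E$ is an average of $m$ independent, centered, symmetric matrices of norm at most $2$. For such an average, the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives $\Pr(\|E\|>\eta)\le2|G|e^{-m\eta^2/32}$. This is at most $1/4$.

For each $g$, the quantity $\varphi_g(\mathcal L(\hat T))$ is an average of $m$ independent variables in $[0,4k]$ with mean $4u(g)$. By Bernstein's inequality and a union bound, with probability at least $3/4$, every $g$ satisfies
$$|\varphi_g(\mathcal L(E))|\le C\Big(\sqrt{u(g)k\lambda/m}+k\lambda/m\Big)\le\frac{u(g)+h}8.\tag{3}$$
Fix a sample for which both (3) and $\|E\|\le\eta$ hold.

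*Truncation.* Obtain $\tilde T$ from $\hat T$ by setting to zero every eigenvalue of modulus at most $2\eta$. Put $N=\hat T-\tilde T$ and $\Delta=\tilde T-T=E-N$.

A retained unit eigenvector $v$ with eigenvalue $\vartheta$ has $\|Tv\|\ge|\vartheta|-\eta\ge|\vartheta|/2$. Summing squares gives $\|\tilde T\|_{\mathrm F}\le2\sqrt k$. Also $\|N\|\le2\eta$ and $TN=N^2-EN$. Therefore
$$\|\Delta\|\le3\eta,\qquad\|\Delta\|_{\mathrm F}\le3\sqrt k,\qquad\|TN\|=\|NT\|\le6\eta^2.$$

Expand $\tilde T^4=(T+\Delta)^4$ as $T^4+\mathcal L(E)-\mathcal L(N)$ plus eleven words, each containing at least two copies of $\Delta$. The trace of a product is bounded in modulus by the product of the Frobenius norms of any two factors and the operator norms of the others.

- For each of the eleven words, use the operator norm on two copies of $\Delta$. This gives $|\varphi_g|\le81\eta^2k$.
- For each of the four terms of $\mathcal L(N)$, use the operator norm on an adjacent pair $TN$ or $NT$. This gives $|\varphi_g|\le6\eta^2k$.

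These bounds total $915\eta^2k\le h/8$. Together with (3),
$$|\varphi_g(\tilde T^4)-u(g)|\le u(g)/8+h/4\qquad\text{for all }g.$$
Thus $B=\{g:\varphi_g(\tilde T^4)>h/2\}$ satisfies $\{u\ge h\}\subseteq B\subseteq A^4$.

Given $k$ and $h$, the set $B$ is determined by $(a_1,\dots,a_m)$. Let $\mathcal B_h$ consist of all sets of density at least $\beta_h$ obtained by this recipe from sequences in $G^m$. Then $|\mathcal B_h|\le|G|^m$. ∎

We discard empty families and treat members of different levels as distinct. The estimate used below is
$$(\log|\mathcal B_h|+\lambda)/\beta_h=O(k\lambda^3).\tag{4}$$
Call a member $B$ *valid* if $\mathrm{def}_F\le4$ on $B$. By Proposition 3, a valid member $B^*$ exists.

**Proposition 4 (Screening).** Let $0<\zeta\le1/4$. With $\tilde O(k/\zeta)$ non-adaptive evaluations, one can construct a set $Y_1$, functions $F_B:G\to Z$, and a collection of *accepted* members, such that with probability at least $1-p/2$:

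1. $Y_1$ meets every translate $Bz$ of every member;
2. every valid $B$ is accepted, and $d(F_B,F)\le4$ everywhere for such $B$;
3. every accepted $B\in\mathcal B_h$ has $\mathrm{def}_{F_B}\le12$ on $B$, and the set $E_B=\{y:d(F_B(y),F(y))>4\}$ avoids $Y_1$ and has density at most $\zeta\beta_h$.

*Proof.* By (4) and a union bound, a random set of $\tilde O(k)$ points meets all translates with positive probability. Fix such a set $Y_1$. Fix points $y_B(z)\in Y_1\cap Bz$, and define $F_B(z)=F(y_B(z))$.

Draw a list $Y_2$ of $\tilde O(k/\zeta)$ independent uniform points, and evaluate $F$ on $Y_1\cup Y_2$. Accept $B$ if $\mathrm{def}_{F_B}\le12$ on $B$ and $d(F_B,F)\le4$ on $Y_1\cup Y_2$. These tests need no further evaluations.

Property 2 follows from the triangle inequality. Property 3 fails with probability at most $\sum_h|\mathcal B_h|e^{-\zeta\beta_h|Y_2|}$, which is at most $p/2$ by (4). ∎

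### Proof of Theorem 3

**(a)** Apply Proposition 4 with $\zeta=1/4$, and assume its conclusions. We build a shortlist of functions by treating each level $h$ separately. Put $\beta=\beta_h$, and initialize $\mathcal W$ to the accepted members of $\mathcal B_h$.

Call $g$ *popular* if it lies in at least $\beta|\mathcal W|/4$ members of the current $\mathcal W$. Call a member *typical* if at least half of its elements are popular. There are at most $\beta|\mathcal W||G|/4$ incidences between members and unpopular elements. Each atypical member accounts for more than $\beta|G|/2$ of them. Hence at least half of the members are typical.

While $\mathcal W\neq\emptyset$, perform one of two kinds of round.

- *Agreement.* Suppose $d(F_B,F_{B'})\le40$ everywhere, for all typical $B,B'$. Add one such $F_B$ to the shortlist, and remove all typical members from $\mathcal W$.
- *Disagreement.* Otherwise choose typical $B,B'$ and $z$ with $d(F_B(z),F_{B'}(z))>40$. Evaluate $F(z)$, and label the pair so that $d(F_B(z),F(z))>20$. Draw $g$ uniformly from $B$ and evaluate $F(gz)$. If $d(F(gz),F(z))>4$, remove every member containing $g$.

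In a disagreement round, $g$ is popular with probability at least $1/2$, and $gz\notin E_B$ with probability at least $3/4$. Both hold with probability at least $1/4$. In that case $d(F(gz),F_B(z))\le4+12$, so $d(F(gz),F(z))>4$. At least a $\beta/4$ fraction of $\mathcal W$ is then removed.

Every round therefore multiplies the expected size of $\mathcal W$ by at most $1-\beta/16$. Stop after $\lceil16\beta^{-1}\log(6\lambda|\mathcal B_h|/p)\rceil$ rounds, which is $\tilde O(k)$ by (4). With probability at least $1-p/2$, the collection $\mathcal W$ is then empty at every level.

A disagreement round never removes a valid member. So $B^*$ is removed in an agreement round, and the shortlist contains a function within $44$ of $F$ everywhere.

Finally, while two shortlisted functions differ by more than $88$ at some $z$, evaluate $F(z)$ and delete all functions farther than $44$ from it at $z$. Each evaluation deletes at least one of the $\tilde O(k)$ functions, and never deletes the good one. Every survivor is within $132$ of $F$.

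**(b)** Start with $Q=\{1\}$. While $B=Q^{-1}Q$ has density at most $1/(2k)$, use Proposition 2 with failure probability $p/(4\lambda)$ to find $g\notin B$. Replace $Q$ by $Q\cup Qg$.

Since $g\notin Q^{-1}Q$, this doubles $|Q|$, so there are at most $\log_2|G|$ steps. Each element of the final $B$ is a product of at most $2\log_2|G|$ of the elements found and their inverses. Hence $\mathrm{def}_F=O(\log^3(2|G|/p))$ on $B$.

Now evaluate $F$ at $\lceil2k\log(2|G|/p)\rceil$ uniform points. With probability at least $1-p/2$, they meet every $Bz$. Set $\hat F(z)=F(y)$ for any sampled $y\in Bz$.

**(c)** Apply Proposition 4 with $\zeta=(12\lambda k)^{-1/t}/13$. Return $F_B$ for any accepted $B$, say of level $h$.

For $g\in B^*$ we have $d(F_B(gy),F_B(y))\le12$ unless $y$ or $gy$ lies in $E_B$. The exceptional set has density at most $2\zeta\beta_h<\beta_h^{1+1/t}/6$. Proposition 1, applied to $F_B$ and $B$ with $\rho=\rho'=12$, gives $\mathrm{def}_{F_B}(g)\le120t$.

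Given $z$, choose $g\in B^*$ with $gz\in Y_1$. Passing through $F_B(gz)$ and $F(gz)$ gives
$$d(F_B(z),F(z))\le120t+4+4\le128t.\qquad∎$$

## B PROOFS OF THEOREMS 1 AND 4(a)

Fix a $(q,\Gamma)$-reconstructor from Theorem 3, with $\Gamma\ge1$. Put $c_1=1/1000$ and $\alpha=c_1\varepsilon/\Gamma$. In Propositions 5 and 6, the algorithm is given $k$ and $\varepsilon\in(0,H]$, and we assume $\kappa_M(\alpha)\le k$. Their query bounds hold even when this assumption fails.

For $U:\mathcal S\to\mathbb R$, write $PU(x)$ and $\sigma_x(U)$ for the mean and standard deviation of $U$ under $P(\cdot\mid x)$. All norms in this section are sup norms.

**Proposition 5 (Backups).** Let $U$ take values in a known interval of length $b>0$, and let $\theta\in(0,1]$. With $\tilde O(Dq\Gamma^3/\theta^2)$ queries, one can compute $\hat R$ and $\widehat{PU}$ such that, with probability at least $1-p$, every $x$ satisfies
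$$|\hat R(x)-R(x)|\le\frac{c_1\varepsilon}H,\qquad|\widehat{PU}(x)-PU(x)|\le\theta\sigma_x(U)+\theta^2b+\frac{2c_1\varepsilon b}{H^2}.$$
The queries are non-adaptive and independent of $U$ if the reconstructor is non-adaptive.

*Proof.* Treat each orbit $Gx_0$ separately, with failure probability $p/D$. The map $g\mapsto R(gx_0)$ is $k$-regular for the metric $(H/\alpha)|\cdot|$. Reconstructing it gives $\hat R$.

*Empirical statistics.* Put $\tau=\theta/(4\Gamma^{3/2})$ and $\eta=\alpha/H^2$. For each $g\in G$, imagine $N=\tilde O(\tau^{-2})$ independent samples from $P(\cdot\mid gx_0)$, drawn in advance and revealed only on request.

For $h\in G$, let $m(g,h)$ and $\sigma(g,h)$ be the mean and standard deviation of $U(hg^{-1}s')$ when $s'\sim P(\cdot\mid gx_0)$. Let $\hat m$ and $\hat\sigma$ be their sample versions, using the unbiased sample variance.

For $N$ independent identically distributed variables in $[0,1]$, the sample standard deviation is within $\sqrt{2\log(2/\delta)/(N-1)}$ of the true one with probability at least $1-\delta$ (Maurer and Pontil, 2009, Theorem 10). Combining this with Bernstein's inequality and a union bound, we may assume that for all $g,h$,
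$$|\hat\sigma-\sigma|\le\tau b,\qquad|\hat m-m|\le\tau\sigma+\tau^2b\le\tau\hat\sigma+2\tau^2b.\tag{5}$$

The law of $g^{-1}s'$ assigns mass $P(gs\mid gx_0)$ to $s$. Replacing $g$ by $ag$, with $a\in\mathrm{Stab}_\alpha(M)$, changes this law by at most $\eta$ in total variation. A maximal coupling gives
$$|m(ag,h)-m(g,h)|\le\eta b,\qquad|\sigma(ag,h)-\sigma(g,h)|\le\sqrt\eta\,b.\tag{6}$$

*A variance-sensitive metric.* Put $\rho=b(\sqrt\eta+2\tau)$ and $\omega=b(\eta+4\tau^2)$. On $\mathbb R\times[0,\infty)$, define the distance between $(m,v)$ and $(m',v')$ as the least $r\ge0$ such that
$$|v-v'|\le r\rho,\qquad|m-m'|\le r\big(\tau(v+v')+\omega\big)+r^2\tau\rho.$$
The triangle inequality holds because consecutive distances $r_1,r_2$ satisfy
$$r_1(v_1+v_2)+r_2(v_2+v_3)\le(r_1+r_2)(v_1+v_3)+2r_1r_2\rho.$$

Define $F(g)=(\hat m(g,h),\hat\sigma(g,h))_{h\in G}$, and take the maximum of this metric over the coordinates $h$. By (5) and (6), $\mathrm{def}_F\le1$ on $\mathrm{Stab}_\alpha(M)$. So $F$ is $k$-regular. Each evaluation of $F$ costs $N$ queries.

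*The estimate.* Reconstruct $F$ using independent randomness. For $x=gx_0$, let $\widehat{PU}(x)$ be the first component of coordinate $h=g$ of $\hat F(g)$. Since $m(g,g)=PU(x)$ and $\sigma(g,g)=\sigma_x(U)$, its error is at most
$$\Gamma\big(\tau(2\hat\sigma+\Gamma\rho)+\omega\big)+\Gamma^2\tau\rho+\tau\sigma+\tau^2b\ \le\ 3\Gamma\tau\sigma+2\Gamma\eta b+12\Gamma^3\tau^2b.$$
Here we used (5) and $2\Gamma^2\tau\sqrt\eta\le\Gamma\eta+\Gamma^3\tau^2$. Substituting $\tau$ and $\eta$ proves the claim. ∎

**Proposition 6 (Planning and Evaluation).** With $\tilde O(Dq\Gamma^3H^3(1+\varepsilon^{-2}))$ queries, one can compute, with probability at least $1-p$, a deterministic $\varepsilon$-optimal policy and a vector within $\varepsilon$ of $V^*$. At the same cost, one can estimate $V^\pi$ to within $\varepsilon$ for any given deterministic $\pi$. The queries are non-adaptive if the reconstructor is.

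*Proof.* We describe one epoch. Its input is $V_0:\mathcal S\to[0,H]$ with $\|V_0-V^*\|\le u$, where $\varepsilon\le u\le H$. It outputs a policy and a value estimate, each with error at most $u/2$. Starting from $V_0=0$ and $u=H$, logarithmically many epochs suffice.

Each call to Proposition 5 uses fresh samples and an equal share of the failure probability. We assume that all calls succeed.

*Step 1: a perturbed MDP.* Compute $\hat R$ and $\widehat{PV_0}$ with $b=H$ and $\theta_0=c_1\min(1,\varepsilon)/H^{3/2}$. The error $\xi=\hat R+\gamma\widehat{PV_0}-R-\gamma PV_0$ satisfies
$$|\xi(x)|\le\theta_0\sigma_x(V_0)+4c_1\varepsilon/H.$$
Let $\tilde M$ have reward $R+\xi$ and transition law $P$. Denote its values by $\tilde V$.

For a deterministic policy $\pi$, put $V=V^\pi$ and $\sigma(s)=\sigma_{(s,\pi(s))}(V)$. We have $P^\pi V^2\le\gamma P^\pi V^2+H$ and $(P^\pi V)^2\ge(V-R^\pi)^2\ge V^2-2H$. Thus
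$$\sigma^2\le3H-(I-\gamma P^\pi)V^2.$$
The matrix $(I-\gamma P^\pi)^{-1}$ is nonnegative with row sums $H$. Hence $(I-\gamma P^\pi)^{-1}\sigma^2\le3H^2$, and Cauchy–Schwarz gives $(I-\gamma P^\pi)^{-1}\sigma\le2H^{3/2}$.

Write $\Delta_\pi=\|V^*-V^\pi\|$. We have $\tilde V^\pi-V^\pi=(I-\gamma P^\pi)^{-1}\xi^\pi$ and $\sigma_x(V_0)\le\sigma_x(V^\pi)+u+\Delta_\pi$. So for every deterministic $\pi$,
$$\|\tilde V^\pi-V^\pi\|\le6c_1\varepsilon+c_1(u+\Delta_\pi)\le7c_1u+c_1\Delta_\pi.\tag{7}$$

Suppose $\pi$ is $(u/8)$-optimal in $\tilde M$. Applying (7) to $\pi$ and to an optimal policy of $M$ gives $\Delta_\pi\le u/8+14c_1u+c_1\Delta_\pi$, so $\Delta_\pi\le u/4$. In particular this holds for an optimal policy of $\tilde M$. Another use of (7) then gives $\|\tilde V^*-V^*\|\le8c_1u\le u/8$.

*Step 2: solving the perturbed MDP.* Put $W_0=V_0-2u$, $\nu=16c_1u/H$ and $L=\lceil5H\rceil$. Note that $W_0\le\tilde V^*-7u/8$ and $\tilde V^*\le V_0+2u$. We maintain $W_0\le W_j\le\tilde V^*$, so $U_j=W_j-V_0$ takes values in $[-2u,2u]$.

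For $j=0,\dots,L-1$, estimate $PU_j$ with $b=4u$ and $\theta=c_1/H$. The error is at most $\nu$. Therefore
$$Q_j=\hat R+\gamma\widehat{PV_0}+\gamma\widehat{PU_j}-\nu$$
satisfies $0\le R+\xi+\gamma PW_j-Q_j\le2\nu$.

Set $W_{j+1}(s)=\max\{W_j(s),\max_aQ_j(s,a)\}$. Whenever this strictly increases the value at $s$, set $\pi(s)$ to a maximizing action. The invariant is preserved, and $\|\tilde V^*-W_{j+1}\|\le\gamma\|\tilde V^*-W_j\|+2\nu$. Consequently
$$\|\tilde V^*-W_L\|\le4ue^{-5}+2H\nu\le u/8.$$

It follows that $W_L>W_0$ everywhere, so every state has been updated. If the last update of $s$ occurred at step $j$, then
$$W_L(s)=Q_j(s,\pi(s))\le(R+\xi+\gamma PW_L)(s,\pi(s)).$$
Iterating this inequality gives $\tilde V^\pi\ge W_L\ge\tilde V^*-u/8$. By Step 1, $\Delta_\pi\le u/4$. Also $W_L$, clipped to $[0,H]$, is within $u/4$ of $V^*$.

An epoch costs $\tilde O(Dq\Gamma^3(\theta_0^{-2}+LH^2))$ queries, as claimed. To evaluate a given policy, restrict each state to that policy's action in the same argument. The schedule of calls and their sample sizes do not depend on the data, which proves the last assertion. ∎

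### Proof of Theorem 4(a)

We may assume $k\le|G|$. Apply Proposition 6 with the reconstructor of Theorem 3(c). ∎

### Proof of Theorem 1

Use Theorem 3(a), with $\Gamma=132$. For the polynomial-time version use Theorem 3(b), with one bound $\Gamma=O(\Lambda^3)$ for all runs.

Let $J=\lceil\log_2(10Hn)\rceil$ and $\varepsilon_j=H2^{-j}$ for $1\le j\le J$. Consider a run of Proposition 6 with parameters $(k,\varepsilon_j)$ and failure probability $p/(J+1)^2$. It costs at most $kN_j$ queries, where $N_j=C_1\Lambda^{C_1}DH^3(1+\varepsilon_j^{-2})$ for an absolute constant $C_1$. Put
$$k_j=\min\Big\{|G|,\ \frac n{(J+1)^2N_j}\Big\},$$
and discard the indices with $k_j<1$.

For each remaining $j$, plan with parameters $(k_j,\varepsilon_j)$ to obtain $(\pi_j,V_j)$. For each $i\le j$, evaluate $\pi_j$ with parameters $(k_i,\varepsilon_i)$ to obtain $V_{ij}$. Return $\pi_{\hat\jmath}$, where $\hat\jmath$ is the largest $j$ such that
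$$\|V_{ij}-V_i\|\le3\varepsilon_i\qquad\text{for all }i\le j.$$
If there is no such $j$, return any policy. There are at most $(J+1)^2$ runs, so the budget is respected.

Call $j$ *good* if $\kappa_M(c_1\varepsilon_j/\Gamma)\le k_j$. The good indices form an initial segment. Suppose it is nonempty, with last element $j^*$. With probability at least $1-p$, all runs with good parameters succeed.

On this event $j^*$ passes the test, because $\|V_{ij^*}-V_i\|\le2\varepsilon_i+\varepsilon_{j^*}$ for $i\le j^*$. So $\hat\jmath\ge j^*$. The test for $\hat\jmath$ at $i=j^*$ then shows that the output is $5\varepsilon_{j^*}$-optimal.

Finally, let $\varepsilon$ satisfy (1) with tolerance $c_1\varepsilon/(10\Gamma)$ inside $\kappa_M$. Then $\varepsilon\ge1/n$, so some $j\le J$ has $\varepsilon/10<\varepsilon_j\le\varepsilon/5$. For large enough $C$, condition (1) makes this $j$ good. Hence $j^*$ exists and $5\varepsilon_{j^*}\le\varepsilon$.

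The metric in Proposition 5 is computed by solving one quadratic equation per coordinate. With Theorem 3(b), all steps therefore take polynomial time. ∎

## C PROOFS OF THE LOWER BOUNDS

Put $r=60\varepsilon\le H/2$. For $f:G\times[m]\to[-r,r]$, define an MDP $M_f$ with actions $\{0,1\}$. It has a decision state and a chain state for each $(y,i)\in G\times[m]$, one reference state, and one absorbing state.

- At the decision state $(y,i)$, action $1$ leads to the chain state $(y,i)$, and action $0$ leads to the reference state.
- Under either action, the chain state $(y,i)$ gives reward $1$. It stays in place with probability $\gamma+f(y,i)/H^2$, and otherwise moves to the absorbing state.
- The reference state behaves like a chain state with $f=0$. All other rewards are $0$.

The group acts on $y$ by left multiplication and fixes everything else. Thus $D=4m+4$, and
$$ee_{M_f}(g)=\max_{y,i}|f(gy,i)-f(y,i)|.$$

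**Proposition 7.** Suppose $f(z,i)=-r$ and $f'(z,i)=r$ for some $(z,i)$. Suppose an algorithm returns an $\varepsilon$-optimal policy with probability at least $3/4$ on both $M_f$ and $M_{f'}$. Then, on $M_f$, it makes in expectation at least $H^3/(64r^2)$ queries to chain states where $f\ne f'$.

*Proof.* Each staying probability $w$ lies in $[1-\frac3{2H},1-\frac1{2H}]$. Hence $1-\gamma w\le\frac5{2H}$ and $w(1-w)\ge\frac1{8H}$.

The value $1/(1-\gamma w)$ of a chain state has derivative at least $2/25$ with respect to $f$. So the action gap at the decision state $(z,i)$ is at least $r/25>2\varepsilon$ in both MDPs, and the optimal actions are opposite.

Consider the event that the output gives action $1$ probability above $1/2$ at this state. It has probability at most $1/4$ on $M_f$ and at least $3/4$ on $M_{f'}$. By data processing, the relative entropy between the two transcripts is at least $\frac12\log3>\frac12$.

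A query where $f\neq f'$ contributes at most $(w-w')^2/(w'(1-w'))\le32r^2/H^3$. Other queries contribute nothing. The chain rule completes the proof. ∎

### Proof of Theorem 2

Choose a maximal set $\Omega\subseteq G$ with $\ell(zz'^{-1})>4r$ for all distinct $z,z'\in\Omega$. The sets $\{y:\ell(yz^{-1})\le4r\}$, for $z\in\Omega$, cover $G$. Hence $|\Omega|\ge\kappa_\ell(4r)$.

Let $f\equiv-r$. For $(z,i)\in\Omega\times[m]$, define
$$f_{z,i}(y,i')=-r+\mathbf 1\{i'=i\}\max\{0,\,2r-\ell(yz^{-1})\}.$$
Since $|\ell(gyz^{-1})-\ell(yz^{-1})|\le\ell(g)$, all the corresponding MDPs have equivariance error at most $\ell$.

The sets $\{f_{z,i}\ne f\}$ are pairwise disjoint, and $f_{z,i}(z,i)=r$. Summing Proposition 7 over all $(z,i)$ gives $n\ge m\kappa_\ell(4r)H^3/(64r^2)$. ∎

### Proof of Theorem 4(b)

*The group.* For a prime $q$, let $G$ consist of the matrices in $\mathrm{SL}_2(\mathbb F_q[X]/(X^{2t+1}))$ that are congruent to $I$ modulo $X$. Three entries determine the fourth, so $|G|=q^{6t}$. With $E_{12},E_{21}$ the matrix units, let
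$$K_+=\{I+aXE_{12}:a\in\mathbb F_q\},\qquad K_-=\{I+aXE_{21}:a\in\mathbb F_q\}.$$
Both subgroups have index $k=q^{6t-1}$, and $k^{1+1/(6t)}\le|G|\le k^2$.

A *reduced word* is a product of nonidentity elements taken alternately from $K_+$ and $K_-$. In a reduced word of length $j$, with $1\le j\le2t$, the coefficient of $X^j$ is a nonzero multiple of a matrix unit. Such a word is therefore not the identity. It follows that distinct reduced words of length at most $t$ represent distinct elements.

*Two functions that differ at one point.* If $y$ has a reduced word of length $j\in[1,t]$, put $\phi(y)=r(1-j/t)$ when its rightmost letter lies in $K_+$, and $\phi(y)=-r(1-j/t)$ otherwise. Put $\phi(y)=0$ for all other $y\ne1$. Let $\phi_\pm$ extend $\phi$ by $\phi_\pm(1)=\pm r$.

We claim that $|\phi_+(ay)-\phi_+(y)|\le r/t$ for all $a\in K_+$ and $y\in G$. If neither $y$ nor $ay$ has a reduced word of length less than $t$, both values are zero. Otherwise, by symmetry, assume that $y$ has one. There are two cases.

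- If $y\in K_+$, both values lie in $\{r,\,r(1-1/t)\}$.
- If $y\notin K_+$, left multiplication by $a$ preserves the rightmost letter and changes the length by at most one.

This proves the claim. The same argument applies to $\phi_-$ and $K_-$.

*Hiding the point.* The expected query counts of a non-adaptive algorithm do not depend on the MDP. So some chain state $(z,i)$ receives at most $n/(m|G|)$ queries in expectation. Define
$$f_\pm(y,i')=\mathbf 1\{i'=i\}\,\phi_\pm(yz^{-1}).$$
Then $K_\pm\subseteq\mathrm{Stab}_{r/t}(M_{f_\pm})$. The two functions differ only at $(z,i)$, where they equal $\pm r$. Proposition 7 gives $n\ge m|G|H^3/(64r^2)$. ∎

### Proof of Theorem 5

Here $r$ is the integer in the statement. Let $G=\mathbb Z_2^k$ and $\gamma=1-1/(2r)$. The states are the pairs $(y,j)\in G\times\{0,\dots,r\}$ and one absorbing state. The group translates $y$ and fixes the actions $i\in[k]$.

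For $j<r$, action $i$ leads from $(y,j)$ to $(y+e_i,j+1)$. From $(y,r)$, every action leads to the absorbing state. For an unknown set $I\subseteq[k]$ of size $r$, the reward is $1$ at the states $(y,r)$ with $y_i=1$ for all $i\in I$. It is $0$ elsewhere. The exact stabilizer is $\{g:g_i=0\text{ for all }i\in I\}$, which has index $2^r=k$.

A trajectory from $(0,0)$ is rewarded only if it reaches $(\mathbf 1_I,r)$. Since $\gamma^r\ge1/2$, a policy that is $1/8$-optimal at $(0,0)$ reaches this state with probability at least $3/4$. A given policy can do so for at most one $I$.

Fix the learner's randomness, and run it for $N$ trajectories with all rewards set to zero. This run coincides with the true run for all but at most $N$ choices of $I$. Its output succeeds for at most one further choice. For uniformly random $I$, the success probability is therefore at most $(N+1)/\binom kr$. ∎
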